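# The Statistical Price of the Recursive ELBO: Sharp Efficiency Bounds for Observation-Only Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The Normalizing Flow Filter (NFF) fits a state-space model and an amortized filter together, using a recursive evidence lower bound (ELBO) and a forecast score, the CRPS. Its theory shows that identifiable parameters are recovered from infinitely many sequences. We determine how efficiently it uses those sequences. We assume a correctly specified, regular model and a finite-dimensional encoder that represents the exact filtering and backward conditionals near the true parameter. For sequences of length $T$, the recursive ELBO alone has asymptotic covariance at most $(T+1)^2/(4T)$ times the Cramér–Rao bound. This constant is optimal for every $T\ge2$. No bound independent of $T$ holds even with exact one-step memory and shared encoder weights. We then solve the scalar random walk observed in noise, with a full window and a time-dependent affine Gaussian encoder. When records of fixed duration are sampled more densely, the Cramér–Rao bound stays bounded. The NFF variance instead grows as $T^{1/2}$ for the forcing and as $T^{3/4}$ for the model-error variance. In this limit, a CRPS term with fixed positive weight and a fixed number of forecast steps strictly increases both leading constants.

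## 1 Introduction

Calibration in data assimilation estimates physical parameters from partial and noisy observations. Observation records cannot be generated on demand, so the number of records a method needs is part of its cost. Maximum likelihood sets the benchmark for that number.

Anonymous (2026) introduced NFF to learn a filter and calibrate the model from the same records. Under exact memory and realizability, they prove that global minimizers of the expected loss recover every identifiable parameter. They also prove that the CRPS term leaves these minimizers unchanged. Finite-data estimation is left open at the end of their Appendix C.

The natural strengthening would be that an exact encoder makes NFF as accurate as maximum likelihood. This holds for the ordinary ELBO, which lies below the log-likelihood on every sequence and touches it at the exact posterior. The recursive ELBO has no such pointwise bound. Its filter at time $t$ also enters the prediction of $Y_{t+1}$, so the encoder can absorb sampling fluctuations that would otherwise inform the parameter. We compute the effect exactly and show that the strengthening is false.

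**Contributions.** All results concern the asymptotic covariance as the number of independent sequences grows, under the assumptions of Sec. 2.

- **Exact covariance.** Without CRPS, NFF replaces the likelihood score $S$ by $(I+K)^{-1}S$ for an explicit positive operator $K$. The variance ratio is at most $(T+1)^2/(4T)$, in any state dimension and without mixing (Theorem 1).
- **Matching lower bound.** Linear-Gaussian delay lines approach this constant. The ratio is also unbounded over stationary models with exact one-step memory and a shared encoder (Theorem 2).
- **Divergence under dense sampling.** For the noisy random walk with a full-window affine encoder, we obtain the exponents and leading constants, with and without CRPS. For the model-error variance, a loss of order the square root of the filter's memory remains however long the records are (Theorem 3).

## 2 Problem Setting

A state-space model has initial density $p_0$, transition density $p^{\rm dyn}_\theta$ and observation density $p^{\rm obs}_\theta$. The initial density may also depend on $\theta$. Write $Y=Y_{1:T}$.

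> **Provided:** $N$ independent sequences $Y^{(1)},\dots,Y^{(N)}$ drawn from $p_{\theta^\star}$, without latent states.
> **Goal:** compare the NFF estimate of $\theta^\star$ with the Cramér–Rao bound as $N\to\infty$.

Let $W_t$ be the window of the last $\tau$ observations. The encoder defines
$$q_t(x_t,x_{t-1})=q^F_\phi(x_t\mid W_t)\,q^B_\phi(x_{t-1}\mid x_t,W_{t-1}).$$
Define the predictor $\tilde p_t$ and the normalized two-slice density $\tilde\pi_t$ by
$$\tilde p_t(Y_t\mid W_{t-1})\,\tilde\pi_t(x_t,x_{t-1})=p^{\rm obs}_\theta(Y_t\mid x_t)\,p^{\rm dyn}_\theta(x_t\mid x_{t-1})\,q^F_\phi(x_{t-1}\mid W_{t-1}).$$
At $t=1$, set $q_1=q^F_\phi(\cdot\mid W_1)$, $\tilde p_1=p_\theta(Y_1)$ and $\tilde\pi_1=p_\theta(\cdot\mid Y_1)$. The NFF loss is
$$\ell(\theta,\phi;Y)=\sum_{t=1}^T\big[-\log\tilde p_t+\mathrm{KL}(q_t\|\tilde\pi_t)\big]+\lambda\sum_{k=1}^H\sum_{t=1}^{T-k}\mathrm{CRPS}(F_{t,k},Y_{t+k}).\tag{1}$$
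The first sum is the negative recursive ELBO. The forecast $F_{t,k}$ propagates $q^F_\phi(\cdot\mid W_t)$ through the model for $k$ steps. We use $\lambda>0$ only with scalar observations, for which $\mathrm{CRPS}(F,y)=\int(F(x)-\mathbf 1\{y\le x\})^2dx$.

Let $S=\nabla_\theta\log p_\theta(Y)|_{\theta^\star}$ and $\mathcal I=\mathbb E[SS^\top]$. Both $\theta$ and $\phi$ range over open Euclidean sets. We assume the following.

1. **Realizability.** For $\theta$ near $\theta^\star$, a smooth map $\phi(\theta)$ makes $q^F$ and $q^B$ the exact filtering and backward conditionals of $p_\theta$.
2. **Smoothness.** The densities are positive and smooth in the parameters, with square-integrable scores. Derivatives up to order two pass under the integrals. At $(\theta^\star,\phi(\theta^\star))$, the loss has a square-integrable gradient and an integrable Hessian. Its third derivatives have an integrable envelope nearby.
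3. **Nondegeneracy.** $\mathcal I$ is invertible, and no nonzero direction in $\phi$ makes all encoder scores vanish.

We use the classical theorem on M-estimators (van der Vaart, 1998, Theorems 5.41–5.42). Under condition 2, suppose the expected gradient vanishes and the expected Hessian $\mathcal H$ is positive definite. Then the empirical loss has a consistent sequence of local minimizers. Every consistent sequence of stationary points has estimation error
$$-\mathcal H^{-1}N^{-1}\textstyle\sum_n\nabla\ell(Y^{(n)})+o_P(N^{-1/2}).\tag{2}$$
Let $\hat\theta$ be the $\theta$-component of such a sequence. Let $V$ be the covariance of the Gaussian limit of $\sqrt N(\hat\theta-\theta^\star)$. For scalar $\theta$, NFF needs asymptotically $V\mathcal I$ times as many sequences as an efficient estimator.

## 3 Efficiency of the Recursive ELBO

### 3.1 What the state reveals about future observations

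Expectations, inner products and norms are taken under the true joint law. Put $\mathcal F_t=\sigma(Y_{1:t})$ and $\mathcal G_t=\sigma(X_t,Y_{1:t})$. The orthogonal projection
$$\Pi_tf=\mathbb E[f\mid\mathcal G_t]-\mathbb E[f\mid\mathcal F_t]$$
gives the change in the forecast of $f$ when $X_t$ is revealed. On centered, square-integrable functions of $Y$, define
$$\Gamma f=\sum_{t=1}^T\mathbb E[\Pi_tf\mid Y],\qquad\text{so that}\qquad\langle f,\Gamma f\rangle=\sum_{t=1}^T\|\Pi_tf\|^2.\tag{3}$$
Since $\Pi_Tf=0$, we have $0\preceq\Gamma\preceq(T-1)I$.

### 3.2 Exact covariance and a universal bound

**Theorem 1.** *Assume conditions 1–3 and $\lambda=0$. The operator $K$ defined in (9) satisfies $0\preceq K\preceq\Gamma$. With $\psi=(I+K)^{-1}S$, applied coordinatewise, and $G=\mathbb E[\psi S^\top]$,*
$$V=G^{-1}\,\mathbb E[\psi\psi^\top]\,G^{-1}.\tag{4}$$
*Consequently, with $\kappa=1+\|\Gamma\|\le T$,*
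$$\mathcal I^{-1}\preceq V\preceq\frac{(\kappa+1)^2}{4\kappa}\,\mathcal I^{-1}\preceq\frac{(T+1)^2}{4T}\,\mathcal I^{-1}.\tag{5}$$

Locally, training is a ridge regression of the score on the changes that the encoder can make to the predicted observation law. The KL terms supply the ridge penalty, and $\psi$ is the residual. Efficiency is lost because different components of the score are shrunk by different amounts.

For linear-Gaussian models we can identify $K$ where it is needed. The *affine encoder* has $\tau=T$. Separately for each $t$, its two factors are Gaussian, with arbitrary affine means and arbitrary constant positive definite covariances.

**Lemma 1.** *Consider a nondegenerate linear-Gaussian model and an encoder satisfying conditions 1–3 that contains the affine encoder as a smooth subfamily. Then $\psi=(I+\Gamma)^{-1}S$ in Theorem 1.*

Adding flow layers to the affine encoder therefore cannot change $V$ when $\lambda=0$, provided conditions 1–3 still hold. Appendix A proves both statements.

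## 4 Related Work

**Recursive variational objectives.** The recursive ELBO originates with Gregor et al. (2019) and Zhao & Park (2020). Campbell et al. (2021) distinguish it from the full-sequence ELBO. They note that it drops the dependence of the preceding filter on $\theta$. The closest work is Anonymous (2026), whose expected-gap decomposition is the starting point of our local expansion. We know of no earlier efficiency bound for this objective.

**Statistics of variational estimators.** Westling & McCormick (2019) give sandwich covariances for ordinary variational estimators. Frazier et al. (2023) show that inexact state approximations can cause inconsistency. Gassiat & Le Corff (2023) prove oracle inequalities for the full-sequence ELBO under strong mixing. The loss studied here occurs with an exact variational family, where the ordinary ELBO reproduces maximum likelihood. Koehler et al. (2023) ask the analogous efficiency question for score matching.

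**Classical ingredients.** The step from (4) to (5) is the Kantorovich inequality, long used to bound the inefficiency of least squares (Bloomfield & Watson, 1975). Brunel (2008) shows that boundary terms degrade two-step estimators for differential equations. The forcing estimate in Theorem 3 suffers a related end effect. The model-error variance has a larger end effect, as well as a loss spread over the whole record.

## 5 Examples

### 5.1 Delay lines

Suppose a signal travels through the latent state for many steps before reaching a sensor. The encoder can alter its forecast slightly at each step, at a small total KL cost. NFF therefore gives the eventual measurement too little weight.

**Theorem 2.** *Let $\lambda=0$ and let $\theta$ be scalar.*

*(a) For every $T\ge2$, the supremum of $V\mathcal I$ over models and encoders satisfying conditions 1–3 equals $(T+1)^2/(4T)$. It is approached by linear-Gaussian models with the affine encoder.*

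*(b) For every integer $L\ge2$ and every $\delta>0$, there is a stationary linear-Gaussian model on $\mathbb R^L$ with exact one-step memory and the following property. A Gaussian encoder with $\tau=1$ and weights shared across time satisfies conditions 1–3, and*
$$\lim_{T\to\infty}V\mathcal I\ge\frac{(L+1)^2}{4L}-\delta.$$

Appendix B gives the constructions.

**Takeaways.** The constant in (5) is optimal. Forgetting of past observations does not control efficiency.

### 5.2 A densely sampled random walk

For $0<h<1$, put $\rho=1-h$ and consider
$$X_1\sim\mathcal N(0,1/\rho),\qquad X_t=X_{t-1}+\theta_1h+\eta_t,\qquad Y_t=\sqrt h\,X_t+\epsilon_t.\tag{6}$$
The noises are independent, with $\eta_t\sim\mathcal N(0,e^{\theta_2}h/\rho)$ and $\epsilon_t\sim\mathcal N(0,1)$. The true parameter is $\theta^\star=(0,0)$.

This model discretizes Brownian motion with forcing $\theta_1$ and model-error variance $e^{\theta_2}$, observed in white noise for a duration $D=Th$. The factors of $\rho$ make the Kalman gain constant from the first step. The filter's memory is about $1/h$ steps.

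**Theorem 3.** *Use the affine encoder in model (6), and fix $\lambda\ge0$ and $H\ge1$. Put*
$$\mu=1+\frac{\lambda H}{\sqrt\pi},\qquad\chi=\frac{1+2\lambda H/\sqrt\pi+\lambda^2H^2/3}{\mu^2}\in[1,\pi/3).$$
*As $h\to0$, uniformly over $T$ with $D\ge1$, the matrix $\mathcal I$ is diagonal with entries of order $D$, whereas*
$$V_{22}=(1+o(1))\,\chi\left[\frac2D\Big(\frac\mu h\Big)^{1/2}+\frac1{2\sqrt2\,D^2}\Big(\frac\mu h\Big)^{3/4}\right].$$
*If $D$ also stays bounded, then*
$$V_{11}=(1+o(1))\,\frac{\chi}{2D^2}\Big(\frac\mu h\Big)^{1/2}.$$
*When $\lambda=0$, the same formulas hold for every encoder covered by Lemma 1.*

The two terms of $V_{22}$ have different causes. The likelihood correlates innovations at lags up to order $1/h$. NFF uses lags only up to order $(\mu h)^{-1/2}$, which gives the first term. It also overweights a final stretch of order $h^{-3/4}$ observations in each record, which gives the second. Appendices C and D contain the proof.

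**Takeaways.** (i) At fixed duration, denser sampling makes both estimates arbitrarily less precise. (ii) For the model-error variance, the ratio to the Cramér–Rao bound is at least of order $h^{-1/2}$ at every duration $D\ge1$. (iii) CRPS preserves the population optimum but multiplies these variances asymptotically by at least $\sqrt\mu$. For $\lambda=10$ and $H=4$, this factor exceeds $4.8$.

## 6 Limitations

We let $N\to\infty$ before varying $h$ or $T$, and we study the consistent local minimizer. The results concern joint minimization of (1) with exact expectations. They do not cover Monte Carlo error, early stopping or stopped gradients.

Condition 1 requires realizability in a neighborhood of $\theta^\star$, whereas Anonymous (2026) need it only at $\theta^\star$. The upper bound (5) is proved only without CRPS. Theorem 3 uses a full window, time-dependent weights and a fixed number of forecast steps. Our only lower bound for a short, shared window is Theorem 2(b). None of these results disputes the reported benefit of CRPS against mode collapse.

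## 7 Conclusion

Exact recovery by the recursive ELBO does not extend to statistical efficiency. For regular models and realizable encoders, its worst-case cost in data is exactly $(T+1)^2/(4T)$. A polynomial cost already appears in a scalar Kalman model with a full-window encoder, and short-horizon CRPS increases it.

## A Covariance of the Recursive-ELBO Estimator

Use coordinates $\phi=\phi(\theta)+v$, and write a direction as $(\dot\theta,v)$. Let $\delta_i$ denote a standard basis vector. For $w=(w_t)_t$ with $\Pi_tw_t=w_t$, define
$$Aw=\sum_t\mathbb E[w_t\mid Y],\qquad\|w\|^2=\sum_t\|w_t\|^2.$$
Then $A^*f=(\Pi_tf)_t$ and $AA^*=\Gamma$.

**Scores of an encoder perturbation.** Fix a direction $v$, and let $u_t=\partial_v\log q^F(X_t\mid W_t)$, with $u_0=0$. Then $\mathbb E[u_t\mid\mathcal F_t]=0$.

Differentiating the definition of $\tilde p_t$ gives $\partial_v\log\tilde p_t=\mathbb E[u_{t-1}\mid\mathcal F_t]$. Likewise, the $X_t$-marginal of $\tilde\pi_t$ has score $\Pi_tu_{t-1}$. Hence
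$$\partial_v\log(q_t/\tilde\pi_t)=w_t+w_t^B,\qquad w_t=u_t-\Pi_tu_{t-1},$$
where $w_t^B$ is the difference of the two backward scores and $w_1^B=0$. The two terms are orthogonal because $\mathbb E[w_t^B\mid\mathcal G_t]=0$.

Put $M_t=\sum_{s\le t}\partial_v\log\tilde p_s$. The preceding formulas give
$$u_t+M_t=w_t+\mathbb E[u_{t-1}+M_{t-1}\mid\mathcal G_t].$$
Given $\mathcal G_{t-1}$, earlier states are independent of $(X_t,Y_t)$. Induction therefore yields
$$u_t+M_t=\mathbb E\Big[\sum_{s\le t}w_s\,\Big|\,\mathcal G_t\Big].\tag{7}$$
Take $t=T$ and condition on $Y$ to obtain $M_T=Aw$.

**Gradient and Hessian.** For every parameter, $\prod_t\tilde p_t$ is a probability density in $Y$. At $v=0$ it equals $p_\theta$, and $q_t=\tilde\pi_t$ for all $\theta$. Its score in direction $(\dot\theta,v)$ is therefore $f=\dot\theta\cdot S+Aw$.

By the information identity, $-\sum_t\log\tilde p_t$ has expected second derivative $\|f\|^2$. Each KL term has zero gradient and expected second derivative $\|w_t+w_t^B\|^2$. Thus
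$$-\partial_{(\dot\theta,v)}\ell=f,\qquad\mathcal H=\|f\|^2+|v|_*^2,\qquad|v|_*^2=\sum_t\big(\|w_t\|^2+\|w^B_t\|^2\big),\tag{8}$$
where $\mathcal H$ is written as a quadratic form.

If $|v|_*=0$, then every $u_t$ vanishes by induction, and so does every backward encoder score. Condition 3 then gives $v=0$. So $|\cdot|_*$ is a Hilbert norm and $\mathcal H$ is positive definite.

**Proof of Theorem 1.** Let $Bv=Aw(v)$, take its adjoint with respect to $|\cdot|_*$, and set
$$K=BB^*,\qquad\text{so that}\qquad\langle f,Kf\rangle=\sup_{v\ne0}\frac{\langle f,Aw(v)\rangle^2}{|v|_*^2}.\tag{9}$$
Since $\|w(v)\|\le|v|_*$, we have $K\preceq AA^*=\Gamma$.

Consider the direction $(\delta_i,-B^*\psi_i)$. By (8), the negative gradient in this direction is $S_i-K\psi_i=\psi_i$. Its Hessian pairing with any $(\dot\theta,v)$ is
$$\langle\psi_i,\dot\theta\cdot S+Bv\rangle-\langle B^*\psi_i,v\rangle_*=(G\dot\theta)_i.$$
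Equation (2) gives $G(\hat\theta-\theta^\star)=N^{-1}\sum_n\psi(Y^{(n)})+o_P(N^{-1/2})$, which proves (4).

The covariance of $G^{-1}\psi-\mathcal I^{-1}S$ is $V-\mathcal I^{-1}$. This proves the lower bound in (5).

For the upper bound, reparametrize linearly so that $\mathcal I=I$. The operator $\Lambda=(I+K)^{-1}$ has spectrum in $[1/\kappa,1]$, so $\Lambda^2\preceq(1+1/\kappa)\Lambda-I/\kappa$. Therefore
$$V\preceq(1+1/\kappa)G^{-1}-G^{-2}/\kappa.$$
The maximum of $(1+1/\kappa)x-x^2/\kappa$ over real $x$ is $(\kappa+1)^2/(4\kappa)$, which increases with $\kappa\ge1$. ∎

**Ridge interpretation.** The function $\psi_i$ is the residual $S_i+Bv$ at the minimizer of $\|S_i+Bv\|^2+|v|_*^2$. We also need the unrestricted, weighted version. For a scalar score $S$, the minimizer of $\mu\|S+Aw\|^2+\|w\|^2$ is given by
$$\psi=(\mu^{-1}I+\Gamma)^{-1}S,\qquad w^\circ=-A^*\psi,\qquad f^\circ=S+Aw^\circ=\psi/\mu.\tag{10}$$
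The minimum value is $\langle S,\psi\rangle$.

**Proof of Lemma 1.** Let $\mathcal P$ be the centered polynomials of degree at most two in $Y$. Let $\mathcal W_t$ be the polynomials of degree at most two in $(X_t,Y_{1:t})$ with zero mean given $\mathcal F_t$. Gaussian conditioning does not increase degree. Hence $\Pi_t\mathcal P\subset\mathcal W_t$ and $\Gamma\mathcal P\subset\mathcal P$.

For the affine encoder, the scores $u_t$ range freely over $\mathcal W_t$. The map $u\mapsto w$ is triangular with identity diagonal, so the $w_t$ also range freely over $\mathcal W_t$. The backward conditional of $\tilde\pi_t$ is affine Gaussian, so $w^B$ can be made zero for any $w$. By (9), $\langle f,Kf\rangle=\langle f,\Gamma f\rangle$ for $f\in\mathcal P$.

Enlarging the encoder can only increase the supremum in (9), so this equality persists. Since $\Gamma-K\succeq0$, it follows that $K=\Gamma$ on $\mathcal P$. Finally, $S_i\in\mathcal P$. ∎

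## B Sharpness on Delay Lines

Let $J(x_1,\dots,x_n)=(x_2,\dots,x_n,0)$. In this appendix all noises are independent standard Gaussians, $\varepsilon>0$, and $\theta^\star=0$. Condition 2 holds for all our Gaussian examples because derivatives of the loss have polynomial envelopes. Condition 3 holds in the usual mean and covariance coordinates.

**Proof of Theorem 2(a).** On $\mathbb R^T$, take
$$X_1\sim\mathcal N\big(\theta(\delta_1+\sqrt T\delta_T),I\big),\qquad X_t=JX_{t-1}+\varepsilon\eta_t,\qquad Y_t=X_{t,1}+\varepsilon\epsilon_t.$$
The $Y_t$ are independent, with variances $\sigma_t^2=1+t\varepsilon^2$. The score is $S=Y_1/\sigma_1^2+\sqrt T\,Y_T/\sigma_T^2$.

We have $\Pi_sY_t=X_{s,t-s+1}$ for $s<t$, and $\Pi_sY_t=0$ otherwise. Therefore
$$\Gamma Y_t=\gamma_tY_t,\qquad\gamma_t=\sum_{s<t}\frac{1+(s-1)\varepsilon^2}{\sigma_t^2}\longrightarrow t-1\quad(\varepsilon\to0).$$
Lemma 1 gives $\mathcal I\to1+T$, $G\to2$ and $\|\psi\|^2\to1+1/T$. Thus $V\mathcal I\to(T+1)^2/(4T)$. Theorem 1 gives the reverse inequality for the supremum. ∎

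**Proof of Theorem 2(b).** On $\mathbb R^L$, start the following model from its stationary law:
$$X_t=JX_{t-1}+(\sqrt L\,\theta+\iota_t)\delta_L+\varepsilon\eta_t,\qquad Y_t=(X_{t,1}+\varepsilon\epsilon_t,\ \theta+\epsilon'_t).$$
For every $\theta$, the state $X_t$ is independent of $Y_{1:t-1}$. The exact filter and backward conditional therefore need only $\tau=1$ and do not depend on $t$. Use one affine Gaussian factor of each type, shared across time.

The observations are i.i.d. With $\sigma^2=1+(L+1)\varepsilon^2$, the score is
$$S=\sum_t\big(\sqrt L\,Y_{t,1}/\sigma^2+Y_{t,2}\big).$$
As in part (a), $\Gamma Y_{t,2}=0$ and $\Gamma Y_{t,1}=\gamma_tY_{t,1}$. For $t\ge L$, $\gamma_t$ equals a constant $\gamma$, which tends to $L-1$ as $\varepsilon\to0$.

Let $\psi^\circ$ and $w^\circ$ be the unrestricted solution (10) with $\mu=1$. Put $z_t=X_t-\mathbb E[X_t\mid\mathcal F_t]$. For $L\le t\le T-L$, we have $w_t^\circ=b\cdot z_t$ for a fixed vector $b$.

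Shifting the mean of the shared filter produces $u_t=a\cdot z_t$ for any chosen $a\in\mathbb R^L$. Now $\Pi_tz_{t-1,1}=0$, and $\Pi_tz_{t-1,j}$ is a multiple of $z_{t,j-1}$ for $j\ge2$. A triangular system therefore gives an $a$ with $w_t=b\cdot z_t$ for all $t\ge2$. The shared backward factor can make $w^B=0$.

For this choice, $w-w^\circ$ has at most $2L$ nonzero components, each bounded as $T\to\infty$. Any encoder direction exceeds the unrestricted ridge minimum by
$$\|A(w-w^\circ)\|^2+\|w-w^\circ\|^2+\|w^B\|^2.$$
This excess is $O(1)$ for our choice, and hence also for the best shared direction. Its residual $\psi$ thus satisfies $\|\psi-\psi^\circ\|=O(1)$. Since $\|S\|^2$, $\|\psi^\circ\|^2$ and $\langle S,\psi^\circ\rangle$ all grow linearly in $T$,
$$\lim_{T\to\infty}V\mathcal I=\frac{(1+L/\sigma^2)\big(1+L/(\sigma^2(1+\gamma)^2)\big)}{\big(1+L/(\sigma^2(1+\gamma))\big)^2}.$$
This tends to $(L+1)^2/(4L)$ as $\varepsilon\to0$. ∎

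## C The Ridge Problem for the Random Walk

We solve (10) for a fixed $\mu\ge1$. Limits are taken along an arbitrary sequence with $h\to0$ and $Th\ge1$, which gives the stated uniformity.

**Innovation coordinates.** At $\theta^\star$ the filter is $\mathcal N(m_t,1)$, where $m_t=\rho m_{t-1}+\sqrt h\,Y_t$ and $m_0=0$. The innovations $e_t=\sqrt\rho\,(Y_t-\sqrt h\,m_{t-1})$ are i.i.d. standard Gaussians. The error $z_t=X_t-m_t$ is independent of $\mathcal F_t$. With $\beta=\sqrt{h\rho}$, for $t\ge2$,
$$z_t=\rho(z_{t-1}+\eta_t)-\sqrt h\,\epsilon_t,\qquad e_t=\beta(z_{t-1}+\eta_t)+\sqrt\rho\,\epsilon_t.$$
Both $z_t$ and $\eta_{t+1}$ thus enter the later innovations through the vector
$$b_t=\big(\beta\rho^{\,j-t-1}\mathbf 1\{j>t\}\big)_{j=1}^T,\qquad b_{t-1}=\beta\delta_t+\rho b_t,\qquad b_T=0.$$

Identify a vector $g$ with $g\cdot e$, and a symmetric matrix $\Psi$ with $\frac12(e^\top\Psi e-\operatorname{tr}\Psi)$. The squared norm of the latter is $\frac12\sum_i\Psi_{ii}^2+\sum_{i<j}\Psi_{ij}^2$.

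Under $\theta$, the same linear transform $e$ of $Y$ has mean $\theta_1h\sum_tb_t$ and covariance $I+(e^{\theta_2}-1)(h/\rho)\sum_tb_tb_t^\top$. Hence
$$S_1=h\bar S_1,\quad\bar S_1=\sum_tb_t,\qquad S_2=\frac h\rho\bar S_2,\quad\bar S_2=\sum_tb_tb_t^\top.$$

**Fisher information.** Parity gives $\mathcal I_{12}=0$. Also,
$$\mathcal I_{11}=h\rho\sum_{j=1}^T(1-\rho^{j-1})^2,\qquad\mathcal I_{22}=\frac{h^2}{2\rho^2}\sum_{s,t}\rho^{2|s-t|}\,|b_{\max(s,t)}|^4.$$
The quantity $|b_t|^2=\rho(1-\rho^{2(T-t)})/(1+\rho)$ is at most one, and is bounded below for $t\le T/2$. Similarly, $1-\rho^{j-1}$ is bounded below for $j>1+T/2$. Both entries are therefore of order $D$.

**The operator $\Gamma$.** Let $P_t$ project onto the first $t$ coordinates. Gaussian conditioning gives $\Pi_tg=(b_t\cdot g)z_t$ and
$$\Pi_t\Psi=z_t\,(P_t\Psi b_t)\cdot e+\tfrac12(b_t^\top\Psi b_t)(z_t^2-1).$$
By (3),
$$\Gamma g=\sum_t(b_t\cdot g)b_t,\qquad\Gamma\Psi=\sum_t\big[P_t\Psi b_tb_t^\top+b_tb_t^\top\Psi P_t+(b_t^\top\Psi b_t)\,b_tb_t^\top\big].\tag{11}$$

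Both parameters reduce to the following scalar problem. Given a scale $c\to0$, call a sequence $(\alpha_t)$ *flat* if $|\alpha_t-1|\le o(1)+\omega_t$ uniformly in $t$, where $\omega_t\ge0$ and $\sqrt c\sum_t\omega_t\to0$.

**Lemma 2.** *Suppose $c\to0$, $T\sqrt c\to\infty$, $0<r<1$ and $(1-r)/\sqrt c\to0$. Let $c_t>0$, with $(c_t/c)$ flat. Suppose $d_1=a_T=0$ and*
$$d_{t+1}-rd_t=1-a_t\quad(t<T),\qquad a_{t-1}-ra_t=c_td_t\quad(t\ge2).$$
*Then $\sum_ta_t\sim T$, and for every flat $(\alpha_t)$,*
$$c\sum_t\alpha_td_t^2\sim\Omega:=\frac{(1-r)^2T}{c}+\frac1{2\sqrt c}.$$

*Proof.* For vectors $x$ with $x_1=0$, put $(\nabla x)_t=x_{t+1}-x_t$ and
$$\mathcal E(x)=\sum_tc_tx_t^2+\sum_{t<T}(x_{t+1}-rx_t)^2,\qquad\mathcal E_0(x)=c|x|^2+|\nabla x|^2.$$
Telescoping gives $\max_tx_t^2\le2|x||\nabla x|\le c^{-1/2}\mathcal E_0(x)$. Thus every flat sequence satisfies
$$c\sum_t|\alpha_t-1|\,x_t^2=o(1)\,\mathcal E_0(x)\tag{12}$$
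uniformly in $x$. Also $(1-r)^2|x|^2=o(1)\mathcal E_0(x)$. Hence $\mathcal E=(1+o(1))\mathcal E_0$ uniformly.

By summation by parts, $d$ represents the functional
$$x\mapsto\sum_{t<T}(x_{t+1}-rx_t)=(1-r)\sum_tx_t+rx_T$$
in the inner product $\mathcal E$. Let $d^0$ represent it in $\mathcal E_0$. Then $\mathcal E_0(d-d^0,x)=(\mathcal E_0-\mathcal E)(d,x)$ for all $x$, so $\mathcal E_0(d-d^0)=o(\mathcal E_0(d^0))$.

Define $\nu>0$ by $2\cosh\nu-2=c$, so that $\nu\sim\sqrt c$. Substitution shows that $d^0=(1-r)d'+rd''$, where
$$d'_t=\frac1c\left(1-\frac{\cosh((T+\frac12-t)\nu)}{\cosh((T-\frac12)\nu)}\right),\qquad d''_t=\frac{\sinh((t-1)\nu)}{\sinh(T\nu)-\sinh((T-1)\nu)}.$$
Since $T\nu\to\infty$, summing geometric series gives
$$|d'|^2\sim T/c^2,\qquad|d''|^2\sim\tfrac12c^{-3/2},\qquad d'\cdot d''=O(c^{-2})=o(|d'||d''|).$$
So $c|d^0|^2\sim\Omega$. Moreover, $\mathcal E_0(d')=\sum_td'_t\le T/c$ and $\mathcal E_0(d'')=d''_T\sim c^{-1/2}$, so $\mathcal E_0(d^0)=O(\Omega)$.

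It follows that $c|d|^2\sim\Omega$, and (12) allows us to insert the weights $\alpha_t$. Finally, $\sum_ta_t=T-1-\mathcal E(d)$, where $\mathcal E(d)=O(\Omega)=o(T)$. ∎

**Forcing.** Let $g=(\mu^{-1}I+\Gamma)^{-1}\bar S_1$ and $a_t=b_t\cdot g$. By (11),
$$g_j=\mu\beta d_j,\qquad d_j=\sum_{t<j}\rho^{\,j-t-1}(1-a_t).$$
Also $a_{j-1}-\rho a_j=\beta g_j=\mu\beta^2d_j$. Lemma 2 applies with $r=\rho$ and $c_t=c=\mu\beta^2$. It gives
$$\langle\bar S_1,g\rangle\sim T,\qquad\|g\|^2\sim\mu\Omega_1,\qquad\mu\Omega_1\sim D+\tfrac12(\mu/h)^{1/2}.\tag{13}$$
Taking $\alpha_t=\mathbf 1\{t>H\}$ shows that the first $H$ coordinates carry a vanishing fraction of $\|g\|^2$.

**Model-error variance.** Let $\Psi=(\mu^{-1}I+\Gamma)^{-1}\bar S_2$. Now put
$$a_t=b_t^\top\Psi b_t,\qquad d_i=\sum_{t<i}\rho^{2(i-t-1)}(1-a_t).$$
Fix a row $i$, and write $U_t=(\Psi b_t)_i$. For $j\ge i$, the $(i,j)$ entry of the equation for $\Psi$ is, by (11),
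$$\Psi_{ij}/\mu+\sum_{t=i}^{j-1}\beta\rho^{\,j-t-1}U_t=\beta^2\rho^{\,j-i}d_i.$$
Thus $\Psi_{ii}=\mu\beta^2d_i$. For $i\le t<T$,
$$\Psi_{i,t+1}-\rho\Psi_{it}=-\mu\beta U_t,\qquad U_t-\rho U_{t+1}=\beta\Psi_{i,t+1},\qquad U_T=0.$$
These recursions determine the row from its last entry. Define $\zeta>0$ and $C_n$ by
$$2\rho\cosh\zeta=1+\rho^2+\mu\beta^2,\qquad C_n=\sinh((n+1)\zeta)-\rho\sinh(n\zeta).$$
The recursions are solved by $\Psi_{it}=C_{T-t}$ and $U_t=\beta\sinh((T-t)\zeta)$. Scaling to match $\Psi_{ii}$ gives
$$\Psi_{ij}=\mu\beta^2d_i\,\frac{C_{T-j}}{C_{T-i}}\qquad(j\ge i).\tag{14}$$
Expanding $b_{i-1}=\beta\delta_i+\rho b_i$ now yields
$$a_{i-1}-\rho^2a_i=\beta^2\Psi_{ii}+2\beta\rho U_i=c_id_i,\qquad c_i=\mu\beta^4\left(1+\frac{2\rho\sinh((T-i)\zeta)}{C_{T-i}}\right).$$

We have $\zeta\sim\sqrt{\mu h}$. Uniformly in $n\ge0$,
$$C_n=\sinh\zeta\cosh(n\zeta)+(\cosh\zeta-\rho)\sinh(n\zeta)=(1+O(\sqrt h))\,\zeta\cosh(n\zeta).$$
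Set $c=2\mu\beta^4/\zeta\sim2\mu^{1/2}h^{3/2}$ and $x_i=(T-i)\zeta$. Then $c_i/c=\tanh x_i+o(1)$. Comparing a sum with an integral in (14) gives
$$\tfrac12\Psi_{ii}^2+\sum_{j>i}\Psi_{ij}^2=\frac{\mu^2\beta^4}{2\zeta}\,\alpha_id_i^2,\qquad\alpha_i=\tanh x_i+\frac{x_i}{\cosh^2x_i}+o(1).$$
Both $(c_i/c)$ and $(\alpha_i)$ are flat, because $\sqrt c\sum_ie^{-x_i}=O(\sqrt c/\zeta)=O(h^{1/4})$. Lemma 2 applies with $r=\rho^2$. Since $\langle\bar S_2,\Psi\rangle=\frac12\sum_ta_t$, it gives
$$\langle\bar S_2,\Psi\rangle\sim\frac T2,\qquad\|\Psi\|^2\sim\frac{\mu\Omega_2}4,\qquad\mu\Omega_2\sim2D\Big(\frac\mu h\Big)^{1/2}+\frac1{2\sqrt2}\Big(\frac\mu h\Big)^{3/4}.\tag{15}$$
By (14), the entries with $|i-j|\le H$ carry only an $O(\zeta)$ fraction of $\|\Psi\|^2$.

**Proof of Theorem 3 for $\lambda=0$.** Take $\mu=1$. Theorem 1 and Lemma 1, together with (13) and (15), give $V_{ii}\sim\Omega_i/D^2$. ∎

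## D Adding Future-Observation CRPS

Let $\lambda>0$. Constants in this appendix may depend on $\lambda$ and $H$. We show that the problem is a small perturbation of (10) with $\mu=1+\lambda H/\sqrt\pi$, and then compute the variance of the gradient.

**Derivatives of the forecasts.** At the true parameter, $F_{t,k}=\mathcal N(\sqrt h\,m_t,s_k^2)$, where $s_k^2=(1+(k-1)h^2)/\rho=1+O(h)$. The standardized forecast error is
$$\xi=\xi_{t,k}=\frac{e_{t+k}+h\sum_{t<j<t+k}e_j}{\sqrt{1+(k-1)h^2}}.\tag{16}$$

Fix a direction, and let $f=\dot\theta\cdot S+Aw$. Consider the law that draws $Y_{1:t}$ from $\prod_{s\le t}\tilde p_s$, draws $X_t$ from $q^F$, and then follows the model. Under it, $Y_{t+k}$ has conditional law $F_{t,k}$ given $Y_{1:t}$. At $v=0$ it equals $p_\theta$. By (7) and the Markov property, its score as a law of $Y$ is
$$f^{(t)}=f-\sum_{s>t}\mathbb E[w_s\mid Y].$$
The forecast mean and standard deviation therefore have derivatives
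$$\dot m_{t,k}=s_k\,\mathbb E[\xi f^{(t)}\mid\mathcal F_t],\qquad\dot s_{t,k}=\tfrac12s_k\,\mathbb E[(\xi^2-1)f^{(t)}\mid\mathcal F_t].\tag{17}$$

**Gradient and Hessian.** Let $\Phi$ be the standard normal CDF. The CRPS of $\mathcal N(m,s^2)$ at $y=m+s\xi$ is
$$s\big[\xi(2\Phi(\xi)-1)+2\Phi'(\xi)-\pi^{-1/2}\big]$$
(Gneiting & Raftery, 2007). Its second derivative along $(\dot m,\dot s)$ is $2\Phi'(\xi)(\dot m+\xi\dot s)^2/s$. Its first derivatives in $m$ and $s$ have conditional mean zero at the true forecast.

Collect $R=(f,(\dot m_{t,k},\dot s_{t,k})_{t,k})$. On tuples whose $(t,k)$ entries are $\mathcal F_t$-measurable, define
$$\|R\|^2=\|f\|^2+\frac\lambda{\sqrt\pi}\sum_{t,k}\frac{\mathbb E[\dot m_{t,k}^2+\dot s_{t,k}^2/2]}{s_k},$$
$$\mathcal ZR=f+\lambda\sum_{t,k}\Big[\dot m_{t,k}\big(2\Phi(\xi_{t,k})-1\big)-\dot s_{t,k}\big(2\Phi'(\xi_{t,k})-\pi^{-1/2}\big)\Big].$$
By (8), the full loss has negative gradient $\mathcal ZR$ and expected Hessian $\|R\|^2+\|w\|^2+\|w^B\|^2$.

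For fixed $k$, summands of $\mathcal ZR$ whose origins are at least $k$ apart are orthogonal. Hence $\|\mathcal Z\|=O(1)$.

**Two operator estimates.** Write $R=Lf-Ew$. Here $Lf$ is obtained by using $f$ in place of $f^{(t)}$ in (17), and the first component of $Ew$ is zero.

In $Ew$, the terms with $s\ge t+k$ vanish. For $t<s<t+k$, we may replace $\xi$ and $\xi^2-1$ by their images under $\Pi_s$. With $\gamma=\sqrt h/s_k$, these are
$$\gamma z_s\qquad\text{and}\qquad2\gamma z_s\,\mathbb E[\xi\mid\mathcal F_s]+\gamma^2(z_s^2-1).$$
Both are independent of $\mathcal F_t$ and have norm $O(\sqrt h)$. Each $w_s$ occurs in at most $H^2$ pairs $(t,k)$. Conditional Cauchy–Schwarz gives
$$\|E\|=O(\sqrt h).\tag{18}$$

Next, write (16) as $\xi=\alpha\cdot e$. If $f\in\mathcal P$ has coefficients $(g,\Psi)$, then
$$\mathbb E[\xi f\mid\mathcal F_t]=\alpha\cdot g+(P_t\Psi\alpha)\cdot e,\qquad\mathbb E[(\xi^2-1)f\mid\mathcal F_t]=\alpha^\top\Psi\alpha.$$
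Each coefficient occurs in boundedly many pairs $(t,k)$. Replacing $\alpha$ by $\delta_{t+k}$ and $s_k$ by $1$ therefore changes $L$ and $L^*L$ by $O(h)$ in operator norm.

After this replacement, $L^*L$ is diagonal. It multiplies

- $g_j$ by $1+\lambda\min(j-1,H)/\sqrt\pi$;
- $\Psi_{ij}$, for $i<j$, by $1+\lambda\min(j-i,H)/\sqrt\pi$;
- $\Psi_{ii}$ by a bounded factor.

The multiplier equals $\mu$ outside the *band* consisting of the $g_j$ with $j\le H$ and the $\Psi_{ij}$ with $|i-j|\le H$.

**Perturbation of the ridge solution.** Fix $i\in\{1,2\}$, and assume that $D$ is bounded if $i=1$. Let $\psi,w^\circ,f^\circ$ solve (10) for the score $\bar S_i$, and put $G_i=\langle\bar S_i,\psi\rangle$. By (13) and (15),
$$\|w^\circ\|^2\sim G_i\asymp T,\qquad\|f^\circ\|^2\asymp\Omega_i=o(T),\qquad hT=o(\Omega_i).\tag{19}$$
Appendix C showed that the band carries a vanishing fraction of $\|f^\circ\|^2$. Hence
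$$\|(L^*L-\mu)f^\circ\|=o(\|f^\circ\|).\tag{20}$$

Let $w$ minimize $\|R\|^2+\|w\|^2$ over $w_t\in\mathcal W_t$, where $R=L(\bar S_i+Aw)-Ew$. Put
$$x=w-w^\circ,\qquad\Delta=R-Lf^\circ=(LA-E)x-Ew^\circ.$$
The two optimality conditions are $\langle R,(LA-E)x\rangle+\langle w,x\rangle=0$ and $w^\circ=-\mu A^*f^\circ$. Combining them gives
$$\|\Delta\|^2+\|x\|^2=-\langle\Delta,Ew^\circ\rangle+\langle Lf^\circ,Ex\rangle-\langle(L^*L-\mu)f^\circ,Ax\rangle.$$
The first component of $\Delta$ is $Ax$, so $\|Ax\|\le\|\Delta\|$. Equations (18)–(20) now imply
$$(\|\Delta\|^2+\|x\|^2)^{1/2}=O(\sqrt{hT})+o(\|f^\circ\|)=o(\|f^\circ\|).\tag{21}$$
In particular, $\|R\|^2+\|w\|^2\sim G_i$.

**Variance of the gradient.** Delete the band from $f^\circ$, and write what remains as $\sum_{j>H}\upsilon_je_j$. Each $\upsilon_j$ is $\mathcal F_{j-H}$-measurable, and $\sum_j\mathbb E\upsilon_j^2\sim\|f^\circ\|^2$. By (21), the approximation of $L$ and the bound on $\mathcal Z$,
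$$\mathcal ZR=\sum_{j>H}\upsilon_j\Big[e_j+\lambda\sum_{k=1}^H\big(2\Phi(\xi_{j-k,k})-1\big)\Big]+o(\|f^\circ\|)\quad\text{in }L^2.$$

The difference $\Phi(\xi_{j-k,k})-\Phi(e_j)$ is centered, $\mathcal F_j$-measurable, independent of $\mathcal F_{j-k}$, and of norm $O(h)$. By the orthogonality used to bound $\mathcal Z$, replacing $\xi_{j-k,k}$ by $e_j$ costs $O(h\|f^\circ\|)$.

The resulting summands are martingale differences. Since $\mathbb E[e_j(2\Phi(e_j)-1)]=\pi^{-1/2}$ and $\mathbb E(2\Phi(e_j)-1)^2=1/3$,
$$\|\mathcal ZR\|^2\sim\chi\mu^2\|f^\circ\|^2=\chi\|\psi\|^2.$$

**Proof of Theorem 3 for $\lambda>0$.** Take the direction with the minimizing $w$, with $w^B=0$, and with $\dot\theta=\sigma_i\delta_i$, where $\sigma_1=1/h$ and $\sigma_2=\rho/h$. By optimality, it is $\mathcal H$-orthogonal to all encoder directions.

It is also $\mathcal H$-orthogonal to the other coordinate of $\theta$. Indeed, directions that are odd and even under $(X,Y)\mapsto(-X,-Y)$ are $\mathcal H$-orthogonal, and the minimizer has the parity of $\bar S_i$.

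Equation (2) therefore gives
$$V_{ii}=\frac{\sigma_i^2\,\|\mathcal ZR\|^2}{(\|R\|^2+\|w\|^2)^2}\sim\frac{\chi\|\psi\|^2}{h^2G_i^2}\sim\frac{\chi\,\mu\Omega_i}{D^2}.$$
Substituting (13) and (15) proves both formulas. The range of $\chi$ follows from $\chi=1+(\frac13-\frac1\pi)(\lambda H/\mu)^2$ and $\lambda H/\mu<\sqrt\pi$. ∎
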